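\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sparse}{Sparse}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Shift Threshold for Sparse Complex Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix with independent entries, each a standard complex Gaussian with probability $p$ and zero otherwise, and put $d=np$. We ask how large a deterministic shift $M$ must be before it can spoil the lower tail of the least singular value. The answer is about $d$, the \emph{square} of the norm of $A$. If $d\ge C\log n$ and $\|M\|\le cd/\sqrt{\log n}$, we prove
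\[
\bP[\s_n(M+A)\le\e]\le e^{-cd}+C\e^2n/p .
\]
For $C\log n\le d\le n/2$, this fails for a diagonal shift of any prescribed norm $t\gg d$. When $d=n^\delta$ with $\delta\in(0,1)$ fixed and $t\ge d$ is polynomially bounded, the worst shift of norm $t$ gives a least singular value of order $n^{\delta/2-1}(n^\delta/t)^{\lfloor1/\delta\rfloor}$, up to a power of $\log n$.
\end{abstract}

\section{Introduction}

Write $\s_n(\cdot)$ for the least singular value and $\|\cdot\|$ for the operator norm. If $G$ is an $n\times n$ matrix with i.i.d.\ $\cN_\bC(0,p)$ entries, then
\begin{equation}\label{dense}
\bP[\s_n(M+G)\le\e]\le\e^2n/p
\end{equation}
for every deterministic $M$ (see \cite{BKMS21}, and \cite{SST06} for the real case). This paper is about how much of (\ref{dense}) survives when the noise is sparse.

Throughout, $A$ is the $n\times n$ matrix with entries $A_{ij}=\delta_{ij}\xi_{ij}$, where the $\delta_{ij}$ are Bernoulli$(p)$, the $\xi_{ij}$ are $\cN_\bC(0,1)$, and all are independent. We put $d=np$. For $d\ge C\log n$, the norm of $A$ is of order $\sqrt d$. Zeng proved the following in \cite{Zen22}.

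\begin{thm}[Zeng]\label{zeng}
Fix $\delta\in(0,1)$ and let $d=n^\delta$. There is $c>0$ such that for large $n$,
\[
\bP[\s_n(A)\le\e]\le e^{-cn^\delta}+O(\e^2n^{2-\delta}),\qquad\e\ge0.
\]
\end{thm}

Since $n^{2-\delta}=n/p$, this is the analogue of (\ref{dense}) for $M=0$. Zeng also showed that it cannot hold for all shifts, using $M=\diag(t,\dots,t,0)$ with $t\to\infty$, and asked how the tail depends on $M$. We sharpen this to a question about a threshold:
\begin{quote}
Up to what value of $\|M\|$ is the shift harmless, and how quickly does the least singular value deteriorate afterwards?
\end{quote}
One might guess that trouble begins when the shift exceeds the noise, at $\|M\|\approx\sqrt d$. Our main result shows that it begins much later.

\begin{thm}\label{main}
There are absolute constants $C_0,C_1,C_2,C,c>0$ with the following property. Let $n\ge2$, $t\ge0$ and $L=\log(n+t)$, and assume $d\ge C_0L$. Set
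\begin{equation}\label{Lambda}
\nu=\left\lfloor\frac{\log n}{\log(d/(C_1L))}\right\rfloor,\qquad
\Lambda=\max\left\{1,\frac{C_2Lt^2}{d^2}\right\}^{\nu}.
\end{equation}
Then every $M\in\bC^{n\times n}$ with $\|M\|\le t$ satisfies
\[
\bP[\s_n(M+A)\le\e]\le e^{-cd}+C\Lambda\,\e^2\,\frac np,\qquad\e\ge0.
\]
In particular, we may take $\Lambda=1$ if $d\ge C\log n$ and $\|M\|\le cd/\sqrt{\log n}$.
\end{thm}

In the other direction, shifts much larger than $d$ can do harm.

\begin{thm}\label{sharp}
There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $C\log n\le d\le n/2$ and $\nu_0=\lfloor\log n/\log d\rfloor$. For every $t>0$ there is a diagonal matrix $M$ with $\|M\|=t$ such that
\[
\bP\left[\s_n(M+A)\le\sqrt{\frac pn}\left(\frac{Cd}{t}\right)^{\nu_0}\right]\ge0.01.
\]
\end{thm}

Let us specialize to the setting of Theorem \ref{zeng}. If $d=n^\delta$ and $t$ is polynomially bounded, then $\nu=\nu_0=\lfloor1/\delta\rfloor$ for large $n$, so the exponents in the two theorems agree.

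\begin{cor}\label{poly}
Fix $\delta\in(0,1)$ and $b>0$. Let $d=n^\delta$ and $t\le n^b$, with $n$ large. Then
\[
\sup_{\|M\|\le t}\bP[\s_n(M+A)\le\e]\le e^{-cn^\delta}
+O_{\delta,b}\left(\e^2n^{2-\delta}\max\left\{1,\frac{t^2\log n}{n^{2\delta}}\right\}^{\lfloor1/\delta\rfloor}\right).
\]
If $t>0$, the left side is at least $0.01$ at $\e=C_\delta\,n^{\delta/2-1}(n^\delta/t)^{\lfloor1/\delta\rfloor}$.
\end{cor}

Thus Theorem \ref{zeng} holds unchanged for all shifts of norm at most $n^\delta/\sqrt{\log n}$, and it fails for some shifts once the norm is $\gg n^\delta$. We do not know whether the factor $\sqrt{\log n}$ can be removed.

The proof also controls eigenvectors. For a diagonalizable matrix $X$, let $\kappa_V(X)$ be the infimum of $\|V\|\|V^{-1}\|$ over all $V$ that diagonalize $X$.

\begin{cor}\label{reg}
There are absolute constants $C,c>0$ such that the following holds. Let $n\ge2$, $\|M\|\le1$, $0<\gamma<1$ and $d\ge C\gamma^{-2}\log n$, and put $E=\gamma A/\sqrt d$. Then
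\[
\bP[\s_n(M+E)\le\e]\le e^{-cd}+C\e^2n^2/\gamma^2,\qquad\e\ge0.
\]
Moreover, with probability at least $0.99$ we have $\|E\|\le C\gamma$ and $\kappa_V(M+E)\le Cn^{3/2}/\gamma$.
\end{cor}

Up to constants and the term $e^{-cd}$, these are the bounds that \cite{BKMS21} obtains by perturbing all $n^2$ entries. Here about $\gamma^{-2}\log n$ entries per row suffice.

Let us compare with earlier work. Tao and Vu \cite{TV08} treat $d=n^\delta$ and polynomially bounded shifts, and bound $\s_n$ below by an unspecified power of $n$. Basak and Rudelson \cite{BR17} reach $d\ge C\log n$ for real entries and real diagonal shifts of norm $O(\sqrt d)$, with a loss of $\exp(C\log(1/p)/\log d)$. Both papers allow far more general entries than we do.

The closest work is that of Shah, Srivastava and Zeng \cite{SSZ24}, on exactly our model. They prove $\e^2$ tails for arbitrary shifts, and deduce that $\kappa_V(M+A)\le(2\|M\|+n)^{O(\log n/\log d)}$ with high probability when $[\log n\log(2\|M\|+n)]^3\le d\le\sqrt n$. For polylogarithmic $d$ this bound is superpolynomial. Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR26} obtain $\s_n\ge c\gamma^3/n$ with constant probability from a different perturbation, which has a dense structured component. To our knowledge, neither the threshold $d$ nor the exact rate beyond it has appeared before.

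\section{Proof Overview}

Until Section \ref{discussion} we fix $t$ and $L=\log(n+t)$, and assume $d\ge C_0L$. The constant $C_0$ is chosen last. Since $d\le n$, we may assume that $n$ and $d/L$ exceed any given absolute constant. We call a matrix \emph{admissible} if its norm is at most $t+\sqrt d$.

Theorem \ref{main} and Corollary \ref{reg} will both come from a statement about pencils. For deterministic $M$ and $N$, put
\[
H_z=M+A+zN,\qquad z\in\bC.
\]
Let $\lambda$ be a simple zero of $\det H_z$. Then $\adj H_\lambda$ is a nonzero multiple of $vu^*$, where $u,v$ are unit vectors with $H_\lambda v=0$ and $H_\lambda^*u=0$. The derivative of $\det H_z$ at $\lambda$ is $\tr(N\adj H_\lambda)$. Hence $u^*Nv\ne0$ and
\begin{equation}\label{residue}
H_z^{-1}=\frac{vu^*}{(z-\lambda)\,u^*Nv}+O(1),\qquad z\to\lambda.
\end{equation}
We define $\kappa(\lambda)=1/|u^*Nv|$. For $N=-I$ this is the usual eigenvalue condition number.

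\begin{thm}\label{pencil}
Suppose $\det(M+zN)$ is not identically zero. Let $B\subset\bC$ be an open set such that $M+zN$ is admissible for all $z\in B$. There is an event $\cG$ with $\bP[\cG]\ge1-e^{-cd}$ such that
\[
\bE\Big[\one_\cG\sum_{\lambda\in B}\kappa(\lambda)^2\Big]\le C\Lambda\,\frac np\,\area(B),
\]
where the sum runs over the simple zeros of $\det H_z$.
\end{thm}

We also need a standard norm estimate, whose proof is in Section \ref{norm}.

\begin{thm}\label{opbound}
There are absolute constants $C_*,c>0$ such that $\bP[\|A\|>C_*\sqrt d]\le e^{-cd}$ whenever $d\ge C_*\log n$.
\end{thm}

\subsection{Theorem \ref{pencil} Proof Overview}

As in \cite{RV08a}, we study the inner product of a column with a unit vector $\eta$ orthogonal to the other columns. Given the positions of the nonzero entries of column $j$, this inner product is Gaussian with variance
\[
Q_j(\eta)=\sum_i\delta_{ij}|\eta_i|^2.
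\]
When the shift is large, $\eta$ can be very compressible and $Q_j(\eta)$ can be much smaller than $p$.

The noise still forces $\eta$ to spread out, in steps. Each step multiplies the number of coordinates by $D\approx d/L$ and costs a factor $\rho\approx1+t^2/d$ in squared norm. A vector that is $m$ steps away from meeting the support of a typical column has $Q_j(\eta)\gtrsim p\rho^{-m}$. Iterations of this kind appear in \cite{TV08,BR17,SSZ24}, and we need one that loses little per step (Sections \ref{comp} and \ref{incomp}).

Summing over the $n$ columns now gives $(n/p)\rho^m$, which degrades as soon as $t\gg\sqrt d$. The main new step is in Section \ref{rows}. We show that if the right null vector lives on $k$ coordinates, then the sum over the columns costs only $k$, even though the location of those coordinates is random. At level $m$ we have $k\le nD^{-m}$, so the bound improves to $(n/p)(\rho/D)^m$. The threshold is where $\rho\approx D$.

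\subsection{Levels of Compressibility}

For real $k\ge0$, let $\Sparse(k)$ be the set of vectors in $\bC^n$ with at most $k$ nonzero coordinates, and let
\[
T_k(x)=\dist(x,\Sparse(k)).
\]
This function is $1$-Lipschitz and satisfies $T_k(\alpha x)=|\alpha|T_k(x)$. Put $C_1=10^5$, $\beta=10^{-6}$, and
\[
D=\frac d{C_1L},\qquad k_m=\frac n{D^m},\qquad\rho=C_3\Big(1+\frac{t^2}d\Big),\qquad q_m=\frac p8\rho^{-m},
\]
where the absolute constant $C_3\ge1$ is chosen in Lemma \ref{spread}. By (\ref{Lambda}), we have $k_{\nu+1}<1\le k_\nu$. Thus $T_{k_0}(x)=0$ and $T_{k_{\nu+1}}(x)=\|x\|$ for every $x$.

\section{Notation}

The letters $C,c$ denote positive absolute constants that may change from line to line. The following symbols keep their meaning.

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$A,\delta_{ij},\xi_{ij},p,d$&The sparse noise, with $d=np$.\\
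$t,L,\nu,\Lambda$&As in Theorem \ref{main}.\\
$H$, $H_z$&$M+A$ and $M+A+zN$.\\
$Y_j$&Column $j$ of $H$.\\
$W_{jl}$&Orthogonal complement of $\{Y_i:i\ne j,l\}$.\\
$\Sigma_j$, $Q_j(x)$&$\diag(\delta_{1j},\dots,\delta_{nj})$ and $x^*\Sigma_jx$.\\
$T_k(x)$&Distance from $x$ to $\Sparse(k)$.\\
$D,k_m,\rho,q_m,\beta$&As in Section 2.2.\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}

We begin with two facts about complex Gaussians. In both, the mean is arbitrary.

\begin{lem}\label{gauss}
\begin{enumerate}
\item[(a)] If $\zeta\sim\cN_\bC(\mu,Q)$ and $0<s\le s'\le Q$, then
\[
\bP[|\zeta|^2\le s]\le e\,\frac s{s'}\,\bP[|\zeta|^2\le s'].
\]
\item[(b)] If $w$ is a complex affine image of a standard complex Gaussian vector and $\bE\|w\|^2>0$, then $\bP[\|w\|^2\le s]\le es/\bE\|w\|^2$ for all $s>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The density of $|\zeta|^2$ is $e^{-x/Q}\phi(x)$, where $\phi(x)$ is a constant multiple of $\int_0^{2\pi}\cosh(2|\mu|\sqrt x\cos\alpha/Q)\,d\alpha$. As $\phi$ is nondecreasing, $\int_0^s\phi\le(s/s')\int_0^{s'}\phi$. The factor $e^{-x/Q}$ lies in $[e^{-1},1]$ on $[0,s']$.

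(b) After a unitary change of basis, the coordinates $w_i\sim\cN_\bC(\mu_i,\s_i^2)$ are independent. We have
\[
\bE e^{-|w_i|^2/s}=\frac s{s+\s_i^2}\exp\Big(-\frac{|\mu_i|^2}{s+\s_i^2}\Big)\le\frac1{1+\bE|w_i|^2/s}.
\]
Multiplying gives $\bE e^{-\|w\|^2/s}\le s/\bE\|w\|^2$, and Markov's inequality finishes the proof.
\end{proof}

We will also use the density bound $\bP[|\zeta|^2\le s]\le s/Q$, valid for all $s\ge0$.

\begin{lem}\label{trunc}
Let $0<\ell\le\max\{k,1\}$ and $\theta=T_k(x)^2/\ell$. Then $\sum_i\min\{|x_i|^2,\theta\}\ge\ell\theta$.
\end{lem}

\begin{proof}
This is clear if at least $\ell$ coordinates have $|x_i|^2>\theta$. Otherwise at most $k$ coordinates do, and the remaining ones contribute at least $T_k(x)^2$.
\end{proof}

In place of nets we use the Vapnik--Chervonenkis symmetrization argument, in the spirit of the small-ball method of \cite{KM15}. We need the following form of Warren's bound \cite[Theorem 6.2.1]{Mat02}: if $m\ge r\ge2$, then $m$ real polynomials of degree at most $\Delta$ in $r$ variables realize at most $(50\Delta m/r)^r$ sign patterns.

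\begin{lem}\label{uniform}
Let $f_1,\dots,f_n$ be independent random polynomials on $\bC^r$ of degree at most $\Delta$, where $1\le r<n$ and $\Delta\ge1$. Let $a\ge2$. With probability at least $1-2(100\Delta n/r)^{2r+1}e^{-a/2}$, for all $y\in\bC^r$ and $\theta\ge0$,
\[
\sum_i\min\{|f_i(y)|^2,\theta\}\ge\frac14\sum_i\bE\min\{|f_i(y)|^2,\theta\}-a\theta.
\]
\end{lem}

\begin{proof}
Let $Z(y,s)=\#\{i:|f_i(y)|^2>s\}$. It suffices to show that $Z\ge\frac14\bE Z-a$ for all $(y,s)$, and then integrate over $s\in[0,\theta]$.

Let $f_i'$ be independent copies of the $f_i$, with counting function $Z'$. Suppose $Z<\frac14\bE Z-a$ at some $(y,s)$. Then $\bE Z>8$ there, so Chebyshev's inequality gives $Z'\ge\frac12\bE Z>2Z+2a$ with probability at least $\frac12$. The failure probability is therefore at most
\[
2\,\bP[Z'-2Z\ge2a\text{ at some }(y,s)].
\]
To bound this, fix the pairs $(f_i,f_i')$ and swap each pair independently with probability $\frac12$. This preserves the joint law. The $2n$ real polynomials $|f_i(y)|^2-s$ and $|f_i'(y)|^2-s$ have at most $(100\Delta n/r)^{2r+1}$ sign patterns. For a fixed pattern, each pair contributes a factor $1$, $\frac23$ or $\frac12(\frac32+\frac49)$ to the average of $(3/2)^{Z'-2Z}$ over the swaps. This average is thus at most $1$, and $Z'-2Z\ge2a$ has probability at most $(2/3)^{2a}\le e^{-a/2}$. A union bound over the patterns completes the proof.
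\end{proof}

\section{Compressible Vectors}\label{comp}

In this section we show that null vectors must spread. The first estimate places no restriction on the size of the shift.

\begin{lem}\label{step}
Fix $M$, $N$, $k\ge0$ and $1\le K\le\min\{\beta n,\,D\max\{k,1\}\}$. With probability at least $1-e^{-d/800}$,
\[
T_2(H_z^*y)^2\ge\frac d{100}\,T_k(y)^2\qquad\text{for all }z\in\bC,\ y\in\Sparse(K).
\]
\end{lem}

\begin{proof}
We may assume that $K$ is an integer. Fix a set of $K$ coordinates, and let $y$ be supported on it. The functions $f_i=(H_z^*y)_i$ are independent polynomials of degree at most $2$ in the $K+1$ variables $(y,\bar z)$. Put
\[
\ell=\min\{\max\{k,1\},1/p\}\ge1,\qquad a=d\ell/200,\qquad\theta=T_k(y)^2/\ell.
\]
There is nothing to prove if $\theta=0$, so suppose $\theta>0$.

Given $\Sigma_i$, the variable $f_i$ is complex Gaussian with variance $Q_i(y)$. Hence $|f_i|^2\ge Q_i(y)/2$ with conditional probability at least $\frac12$. Using $1-e^{-x}\ge\frac12\min\{x,1\}$ and Lemma \ref{trunc}, we also have
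\[
\bE e^{-Q_i(y)/\theta}\le\exp\Big(-p\sum_l(1-e^{-|y_l|^2/\theta})\Big)\le e^{-p\ell/2}.
\]
Since $p\ell\le1$, it follows that
\[
\bE\min\{|f_i|^2,\theta\}\ge\frac14\bE\min\{Q_i(y),\theta\}\ge\frac\theta4(1-e^{-p\ell/2})\ge\frac{p\ell\theta}{16}.
\]
Deleting two terms lowers a truncated sum by at most $2\theta$. So on the event of Lemma \ref{uniform},
\[
T_2(H_z^*y)^2\ge\Big(\frac{d\ell}{64}-\frac{d\ell}{200}-2\Big)\theta\ge\frac d{100}T_k(y)^2.
\]
After a union bound over supports, the failure probability is at most
\[
2\binom nK\Big(\frac{200n}{K+1}\Big)^{2K+3}e^{-d\ell/400}\le\exp\Big(32K\log\frac{en}K-\frac{d\ell}{400}\Big).
\]
If $\ell=\max\{k,1\}$, then $32K\log(en/K)\le64D\ell L\le d\ell/800$. If $\ell=1/p$, then $d\ell=n$ and $32K\log(en/K)\le32\beta\log(e/\beta)n\le n/800$. The lemma follows in both cases.
\end{proof}

\begin{lem}\label{spread}
Fix $M$ and $N$. With probability at least $1-e^{-cd}$, the following holds for all $z$ such that $M+zN$ is admissible, and all $x$ with $H_z^*x\in\Sparse(2)$:
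\[
T_{k_{m+1}}(x)^2\le\rho^m\,T_{k_1}(x)^2\le\rho^{m+1}\,T_{\beta n}(x)^2,\qquad0\le m\le\nu.
\]
\end{lem}

\begin{proof}
Assume that $\|A\|\le C_*\sqrt d$, and that the conclusion of Lemma \ref{step} holds for $(k,K)=(k_1,\beta n)$ and for $(k,K)=(k_{m+1},k_m)$, $1\le m\le\nu$. There are at most $n$ such pairs and $d\ge C_0\log n$, so this has probability at least $1-e^{-cd}$.

Take one of the pairs, and let $y$ consist of the $\lfloor K\rfloor$ largest coordinates of $x$. Since $H_z^*x\in\Sparse(2)$,
\[
T_2(H_z^*y)\le\|H_z^*(y-x)\|\le\big(t+(C_*+1)\sqrt d\big)T_K(x).
\]
For a suitable absolute constant $C_3$, we conclude that
\[
T_k(x)^2\le T_k(y)^2+T_K(x)^2\le\rho\,T_K(x)^2.
\]
Chaining these inequalities proves the lemma.
\end{proof}

\section{Incompressible Vectors}\label{incomp}

Next we show that a column sees its share of a spread-out vector, uniformly over a small algebraic family.

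\begin{lem}\label{hit}
Let $r\in\{1,2\}$, and let $x:\bC^r\to\bC^n$ be a polynomial map of degree at most $n$ that is independent of $\Sigma_j$. Suppose $pk\ge16$. With probability at least $1-n^{20}e^{-pk/16}$,
\[
Q_j(x(y))\ge\frac p8\,T_k(x(y))^2\qquad\text{for all }y\in\bC^r.
\]
\end{lem}

\begin{proof}
Condition on the map $x$. Apply Lemma \ref{uniform} with $f_i=\delta_{ij}x_i$, $a=pk/8$ and $\theta=T_k(x(y))^2/k$. By Lemma \ref{trunc}, the sum of the expectations is at least $pk\theta$. Hence $Q_j(x(y))\ge pk\theta/8$.
\end{proof}

If $M$ is invertible, then $H=M+A$ is almost surely invertible. Indeed, for each choice of the $\delta_{ij}$, the determinant is a polynomial in the $\xi_{ij}$ that does not vanish at the origin. In that case each $W_{jl}$ with $j\ne l$ has dimension $2$.

Let $\cF_j$ be the $\s$-algebra generated by $\Sigma_j$ and the columns other than $j$. Let $\Omega_j\in\cF_j$ be the event that
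\[
Q_j(x)\ge q_m\,T_{k_{m+1}}(x)^2\qquad\text{for all }l\ne j,\ x\in W_{jl},\ 0\le m\le\nu.
\]

\begin{lem}\label{omega}
If $M$ is admissible and invertible, then $\bP[\Omega_j^c]\le1/(n\rho)$.
\end{lem}

\begin{proof}
Every $x\in W_{jl}$ has $H^*x\in\Sparse(2)$, and $W_{jl}$ is independent of $\Sigma_j$. Apply Lemma \ref{spread} with $N=0$. Then apply Lemma \ref{hit} to a linear parametrization of each $W_{jl}$, with $k=k_1$. As $pk_1=C_1L$, we get
\[
\bP[\Omega_j^c]\le e^{-cd}+n^{21}e^{-C_1L/16}\le e^{-4L}.
\]
Finally, $n\rho\le n^2(n+t)^2\le e^{4L}$.
\end{proof}

\section{Rows of the Inverse}\label{rows}

We now come to the central estimate. Comparing different rows of the inverse is also the idea behind Tikhomirov's bound for shifted matrices with continuous rows \cite{Tik20}, although the comparison below is different.

When $H$ is invertible, let $x_l^*$ be row $l$ of $H^{-1}$. For $0\le m\le\nu$, $k\ge1$ and $\theta>0$, let $E_j(m,k,\theta)$ be the event that $H$ is invertible and
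\begin{enumerate}
\item[(i)] $\|x_j\|^{-2}\le\theta^2k$,
\item[(ii)] $\sum_lQ_j(x_l)\le k\,Q_j(x_j)$,
\item[(iii)] $T_{k_{m+1}}(x_j)\ge\frac12\|x_j\|$,
\item[(iv)] $Q_j(x_j)\ge\frac14q_{m+1}\|x_j\|^2$.
\end{enumerate}
The model case is $H^{-1}\approx vu^*/\theta$. There (i) and (ii) say that $|v_j|^2\ge1/k$, while (iii) and (iv) are conditions on $u$.

\begin{thm}\label{key}
Let $M$ be admissible and invertible, and suppose $4\theta^2k\le q_m$. Then
\[
\sum_{j=1}^n\bP[E_j(m,k,\theta)]\le C\,\frac{\theta^2k^2}{q_m}.
\]
\end{thm}

The point is that the right side does not contain the number $n$ of summands. We will bound the $j$-th summand by the expected share of row $j$ in a certain total, and these shares add up to at most one.

\begin{proof}
Abbreviate $E_j=E_j(m,k,\theta)$, $q=q_m$ and $T=T_{k_{m+1}}$. Define
\[
\pi_j=\frac{T(x_j)^2}{\sum_lT(x_l)^2},
\]
with $\pi_j=0$ if the denominator vanishes. Then $\sum_j\pi_j\le1$.

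Fix $j$, and write $\bP_j$ and $\bE_j$ for probability and expectation given $\cF_j$. Let $\eta$ be a unit vector that is orthogonal to the other columns and depends only on them. Put $\zeta=\eta^*Y_j$, so that $x_j^*=\eta^*/\zeta$. Conditionally, $\zeta$ is complex Gaussian with variance $Q=Q_j(\eta)$.

Conditions (iii) and (iv) say that $T(\eta)\ge\frac12$ and $Q\ge q/(4\rho)$, so they are determined by $\cF_j$. We may assume that they hold, since otherwise $\bP_j[E_j]=0$. Condition (i) says that $|\zeta|^2\le\theta^2k$. This already gives
\begin{equation}\label{crude}
\bP_j[E_j]\le4\rho\,\theta^2k/q,
\end{equation}
which we use outside $\Omega_j$. From now on suppose that $\Omega_j$ holds. Since $\eta\in W_{jl}$ for every $l\ne j$, we then have $Q\ge q/4$.

\emph{Step 1: splitting the column.} For $l\ne j$, choose $b_l\in W_{jl}$ with
\[
b_l^*Y_l=1,\qquad b_l^*\Sigma_j\eta=0.
\]
The first condition can be met because the columns other than $j$ are linearly independent. The second is then arranged by adding a multiple of $\eta$, which is possible as $Q>0$. The vectors $b_l$ are $\cF_j$-measurable. Put $w_l=b_l^*Y_j$ for $l\ne j$, and put $b_j=0$ and $w_j=-1$. Testing against the columns of $H$ shows that
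\begin{equation}\label{split}
x_l^*=b_l^*-w_lx_j^*,\qquad1\le l\le n.
\end{equation}
Given $\cF_j$, the pair $(w,\zeta)$ is a complex affine image of the Gaussians in column $j$. The covariance of $w_l$ and $\zeta$ is $b_l^*\Sigma_j\eta=0$, so $w$ and $\zeta$ are conditionally independent. The variance of $w_l$ is $Q_j(b_l)$. Therefore, on $\Omega_j$,
\begin{equation}\label{U}
U:=\bE_j\|w\|^2\ge\sum_lQ_j(b_l)\ge q\sum_lT(b_l)^2.
\end{equation}
Note also that $U\ge1$.

\emph{Step 2: an upper bound for $\bP_j[E_j]$.} By (\ref{split}) and the choice of $b_l$,
\[
Q_j(x_l)=Q_j(b_l)+|w_l|^2Q_j(x_j).
\]
So (ii) implies $\|w\|^2\le k$. Independence and both parts of Lemma \ref{gauss} give
\begin{equation}\label{upper}
\bP_j[E_j]\le\bP_j[|\zeta|^2\le\theta^2k]\;\bP_j[\|w\|^2\le k]
\le\frac{4e\,\theta^2k}q\,\bP_j[|\zeta|^2\le q/4]\cdot\frac{ek}U.
\end{equation}

\emph{Step 3: a lower bound for $\bE_j\pi_j$.} Suppose that $|\zeta|^2\le q/4$ and $\|w\|^2\le2U$. By (\ref{split}), we have $T(x_l)\le T(b_l)+|w_l|/|\zeta|$. Using (\ref{U}),
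\[
|\zeta|^2\sum_lT(x_l)^2\le\frac q2\sum_lT(b_l)^2+2\|w\|^2\le5U.
\]
On the other hand, $|\zeta|^2T(x_j)^2=T(\eta)^2\ge\frac14$. Thus $\pi_j\ge1/(20U)$. Since $\bP_j[\|w\|^2\le2U]\ge\frac12$, independence gives
\begin{equation}\label{lower}
\bE_j\pi_j\ge\frac1{40U}\,\bP_j[|\zeta|^2\le q/4].
\end{equation}

The unknown quantities in (\ref{upper}) and (\ref{lower}) are the same. Hence on $\Omega_j$,
\[
\bP_j[E_j]\le160e^2\,\frac{\theta^2k^2}q\,\bE_j\pi_j.
\]
Take expectations and sum over $j$. With (\ref{crude}) and Lemma \ref{omega}, we obtain
\[
\sum_j\bP[E_j]\le160e^2\frac{\theta^2k^2}q+\frac{4\rho\,\theta^2k}q\sum_j\bP[\Omega_j^c]\le C\frac{\theta^2k^2}q.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{pencil}}

We recover $\kappa(\lambda)^2$ from the area of a small disc around $\lambda$ on which $H_z^{-1}$ is large. For eigenvalues, this is the device of \cite[Lemma 3.2]{BKMS21}.

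\begin{proof}
\emph{The good event.} Column $j$ of $(\adj H_z)^*$ is a polynomial in $\bar z$ of degree less than $n$, and it does not involve column $j$ of $A$. Apply Lemma \ref{hit} to this polynomial with $k=\beta n$, for each $j$. Let $\cG'$ be the event that these $n$ conclusions hold together with that of Lemma \ref{spread}. Let $\cG''$ be the corresponding event for the adjoint pencil $M^*+A^*+\bar zN^*$, and put $\cG=\cG'\cap\cG''$. Since $A^*$ has the same law as $A$, we have $\bP[\cG]\ge1-e^{-cd}$.

Let $\lambda\in B$ be a simple zero with null vectors $u,v$. If $v_j\ne0$, then column $j$ of $(\adj H_\lambda)^*$ is a nonzero multiple of $u$. So on $\cG$,
\begin{equation}\label{Qu}
Q_j(u)\ge\frac p8T_{\beta n}(u)^2\ge q_{m+1}T_{k_{m+1}}(u)^2\qquad\text{whenever }v_j\ne0,\ 0\le m\le\nu.
\end{equation}

\emph{Types.} Say that $\lambda$ has \emph{right type $m$} if
\[
T_{k_{m+1}}(u)>\tfrac12\quad\text{and}\quad T_{k_m}(v)\le\tfrac12.
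\]
Define \emph{left type $m$} by exchanging $u$ and $v$. Every simple zero has a type with $0\le m\le\nu$: take the least $m$ for which both $T_{k_{m+1}}(u)$ and $T_{k_{m+1}}(v)$ exceed $\frac12$. Passing to the adjoint pencil exchanges left and right and preserves $\kappa(\lambda)$. It therefore suffices to treat right types.

Suppose $\lambda$ has right type $m$. Some set of at most $k_m$ coordinates carries at least $\frac34$ of $\|v\|^2$. Hence the coordinates with $|v_j|^2>1/(4k_m)$ carry at least $\frac12$. Let
\[
\cK_m=\{4k_m2^{-i}:i=0,1,2,\dots\}\cap[1,\infty).
\]
Each of these coordinates satisfies $1/k<|v_j|^2\le2/k$ for some $k\in\cK_m$. It follows that
\begin{equation}\label{dyadic}
\sum_{k\in\cK_m}\frac4k\,\#\{j:|v_j|^2>1/k\}\ge1.
\end{equation}

\emph{Small discs.} Let $E_j^z(m,k,\theta)$ be the event of Section \ref{rows} for the shift $M+zN$. Fix an outcome in $\cG$, a zero $\lambda\in B$ of right type $m$, and a pair $(j,k)$ with $|v_j|^2>1/k$. By (\ref{Qu}), we have $Q_j(u)>q_{m+1}/4$. Let $x_l^*$ denote the rows of $H_z^{-1}$. As $z\to\lambda$, formula (\ref{residue}) gives
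\[
\frac{\kappa(\lambda)^2}{|z-\lambda|^2\|x_j\|^2}\to\frac1{|v_j|^2}<k,\qquad
\frac{\sum_lQ_j(x_l)}{Q_j(x_j)}\to\frac1{|v_j|^2}<k,
\]
and $x_j/\|x_j\|\to u$ up to a phase. All the limiting inequalities are strict. So for sufficiently small $\theta$, the event $E_j^z(m,k,\theta)$ occurs for every $z$ with $0<|z-\lambda|<\theta\kappa(\lambda)$.

There are finitely many simple zeros, so for small $\theta$ these discs are disjoint and contained in $B$. Together with (\ref{dyadic}), this shows that on $\cG$,
\[
\pi\sum_{\substack{\lambda\in B\\ \text{right type }m}}\kappa(\lambda)^2
\le\liminf_{\theta\to0}\frac1{\theta^2}\int_B\sum_{k\in\cK_m}\frac4k\sum_j\one_{E_j^z(m,k,\theta)}\,d\!\area(z).
\]
The shift $M+zN$ is admissible and invertible for all but finitely many $z\in B$. By Fatou's lemma, Fubini's theorem and Theorem \ref{key}, the expectation of the right side is at most
\[
C\area(B)\sum_{k\in\cK_m}\frac k{q_m}\le C\area(B)\frac{k_m}{q_m}=8C\area(B)\,\frac np\Big(\frac\rho D\Big)^m.
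\]

\emph{Summing over levels.} Put $C_2=4C_1C_3$. For $d\ge C_2L$ we have
\[
\frac\rho D=\frac{C_2}4\Big(\frac Ld+\frac{Lt^2}{d^2}\Big)\le\frac12\max\Big\{1,\frac{C_2Lt^2}{d^2}\Big\}.
\]
Hence $\sum_{m=0}^\nu(\rho/D)^m\le2\Lambda$, which proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{main}}

We detect a small singular value with a random pencil of rank one.

\begin{proof}
We may assume $0<\e\le\sqrt d/(2000n)$. For larger $\e$ the claimed bound exceeds $1$ once $C$ is large, and the case $\e=0$ follows by a limit.

Choose an invertible $M'$ with $\|M'-M\|\le\e$, and let $R=(M'+A)^{-1}$, which exists almost surely. If $\s_n(M+A)\le\e$, then $\|R\|_{HS}\ge1/(2\e)$.

Let $g,h$ be standard complex Gaussian vectors, independent of each other and of $A$, and put $N=gh^*$. Then
\[
\det(M'+A+zN)=\det(M'+A)\,(1+z\,h^*Rg).
\]
This has the simple zero $\lambda=-1/(h^*Rg)$, with null vectors $v=Rg/\|Rg\|$ and $u=R^*h/\|R^*h\|$. Define $\zeta_1,\zeta_2$ by
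\[
h^*Rg=\|Rg\|\,\zeta_1=\|R^*h\|\,\zeta_2.
\]
Given $A$, each $\zeta_i$ has law $\cN_\bC(0,1)$, and $\kappa(\lambda)=1/|\zeta_1\zeta_2|$.

By Lemma \ref{gauss}(b), the inequality $\|Rg\|^2\ge\|R\|_{HS}^2/40$ fails with conditional probability at most $e/40$. Each of the five inequalities
\[
|\zeta_1|^2\ge\tfrac1{20},\qquad|\zeta_1|^2\le3,\qquad|\zeta_2|^2\le3,\qquad\|g\|^2\le20n,\qquad\|h\|^2\le20n
\]
fails with conditional probability at most $\frac1{20}$. So whenever $\s_n(M+A)\le\e$, with conditional probability at least $\frac12$ we have
\[
|\lambda|<60\e,\qquad\kappa(\lambda)^2\ge\tfrac19,\qquad\|N\|\le20n.
\]

Now condition instead on $g$ and $h$ with $\|N\|\le20n$. On the disc $B=\{|z|<60\e\}$ we have $\|M'+zN\|\le t+1201n\e\le t+\sqrt d$, so Theorem \ref{pencil} applies. By Markov's inequality,
\[
\frac12\,\bP[\s_n(M+A)\le\e]\le e^{-cd}+9C\Lambda\,\frac np\,\pi(60\e)^2.
\]
Adjusting the constants gives the bound. For the last assertion of the theorem, take $t=cd/\sqrt{\log n}$. Then $t\le n$ and $L\le2\log n$, so $\Lambda=1$ if $c$ is small.
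\end{proof}

\section{Operator Norm Bound}\label{norm}

Here is the proof of Theorem \ref{opbound}; see also \cite[Theorem 1.7]{BR17}. By Chernoff's bound, with probability at least $1-2ne^{-d/3}$ every row and column of $(\delta_{ij})$ has at most $2d$ ones. Condition on such a pattern.

Bandeira and van Handel \cite[Theorem 3.1]{BvH16} show that if $g_{ij}$ are independent real standard Gaussians and $b_{ij}$ are scalars, then
\[
\bE\|(b_{ij}g_{ij})\|\le C\Big(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\max_{i,j}|b_{ij}|\sqrt{\log n}\Big).
\]
Applied to the real and imaginary parts of $A$, this bounds the conditional mean of $\|A\|$ by $C\sqrt d$. The norm is a $1$-Lipschitz function of the $\xi_{ij}$, so Gaussian concentration completes the proof. \qed

\section{Discussion on Sparse Regularization}\label{discussion}

\subsection{Harmful Shifts}

The shift in \cite{Zen22} has a single zero on its diagonal. To reach the threshold we use about $n/d^{\nu_0}$ zeros. This is as many as we can have while a given one of them is unlikely to be joined to the zero block by a path of at most $\nu_0$ nonzero entries of $A$.

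Diagonal shifts of this shape, and the series expansion below, were used for dense discrete noise in \cite{JSS22}, where the example is credited to Rudelson and to Tao and Vu. Our test vector is the one used in \cite{RV08b} to bound $\s_n$ from above.

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $m=\nu_0\ge1$ and $k=\max\{1,\lfloor n/(100d^m)\rfloor\}$, so that $n/(200d^m)\le k<n$. Let $P$ be the projection onto the coordinates $k+1,\dots,n$, and take $M=tP$.

Let $\eta$ be a unit vector that is orthogonal to $Y_2,\dots,Y_n$ and depends only on them, and put $\zeta=\eta^*Y_1$. If $H$ is invertible, we can write
\[
Y_1=\zeta\eta+\sum_{l\ge2}w_lY_l.
\]
Testing $H$ on the vector $(1,-w_2,\dots,-w_n)$ gives
\begin{equation}\label{test}
\s_n(H)\le|\zeta|\Big(1+\sum_{l\ge2}|w_l|^2\Big)^{-1/2}.
\end{equation}

\emph{The numerator is small.} Put $S=-PA^*/t$, which depends only on the columns of $A$ with index greater than $k$. Orthogonality to those columns of $H$ says that $P\eta=S\eta$. Iterating the identity $\eta=(I-P)\eta+S\eta$ gives
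\[
\eta=\sum_{s=0}^{m-1}S^s(I-P)\eta+S^m\eta.
\]
Draw an edge $i\to l$ whenever $l>k$ and $\delta_{il}=1$. The sum above is supported on the set $\Gamma$ of indices reachable from $\{1,\dots,k\}$ in at most $m-1$ steps. This set is independent of $Y_1$, and counting paths gives $\bE|\Gamma|\le2kd^{m-1}$. By Jensen's inequality and $p\le\frac12$, the vector $Y_1$ vanishes on $\Gamma$ with probability
\[
\bE(1-p)^{|\Gamma|}\ge\exp(-4kd^m/n)\ge
\begin{cases}0.96&\text{if }k\ge2,\\0.018&\text{if }k=1.\end{cases}
\]
When it does, $\zeta=(S^m\eta)^*Y_1$.

The column $Y_1$ is centered. Given the other columns, $(S^m\eta)^*Y_1$ therefore has second moment $p\|S^m\eta\|^2$. By Markov's inequality and Theorem \ref{opbound}, with probability at least $0.995$,
\[
|(S^m\eta)^*Y_1|\le20\sqrt p\,\big(C_*\sqrt d/t\big)^m.
\]

\emph{The denominator is large.} Fix $2\le l\le k$ and condition on the columns other than $1$ and $l$. If $\dim W_{1l}>2$, then $H$ is singular. Otherwise the projections $X$ of $Y_l$ and $X'$ of $Y_1$ onto $W_{1l}$ are i.i.d.\ vectors in a two-dimensional space.

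Let $\hat X,\hat X'$ be their normalizations, with a fixed unit vector standing in for the normalization of $0$. The matrix $\bE\hat X\hat X^*$ has trace $1$ and rank at most $2$, so
\[
\bE|\hat X^*\hat X'|^2=\tr\big[(\bE\hat X\hat X^*)^2\big]\ge\tfrac12.
\]
Thus $|\hat X^*\hat X'|\ge\frac12$ with probability at least $\frac13$. By symmetry, this holds together with $\|X'\|\ge\|X\|$ with probability at least $\frac16$.

If $H$ is invertible, then $X\ne0$, $X'=\zeta\eta+w_lX$ and $\eta\perp X$. Hence $w_l=X^*X'/\|X\|^2$. We have shown that with probability at least $\frac16$, either $H$ is singular or $|w_l|\ge\frac12$.

For $k\ge2$, Markov's inequality shows that with probability at least $\frac1{11}$ this happens for at least $(k-1)/12$ values of $l$. In that case,
\[
H\text{ is singular}\quad\text{or}\quad1+\sum_{l\ge2}|w_l|^2\ge k/48.
\]
For $k=1$ this statement always holds.

All the required events occur together with probability at least $\frac1{11}-0.04-0.005$ if $k\ge2$, and at least $0.018-0.005$ if $k=1$. Both numbers exceed $0.01$. On the intersection, (\ref{test}) gives
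\[
\s_n(H)\le20\sqrt{\frac{48p}k}\Big(\frac{C_*\sqrt d}t\Big)^m\le\sqrt{\frac pn}\Big(\frac{Cd}t\Big)^m.\qedhere
\]
\end{proof}

\subsection{How Many Entries Must Be Perturbed}

\begin{proof}[Proof of Corollary \ref{reg}]
Put $M'=\sqrt d\,M/\gamma$, so that $M+E=\frac\gamma{\sqrt d}(M'+A)$. Let $r=(C_*+2)\sqrt d/\gamma$ and $t=2r$. The hypothesis on $d$ gives $t\le n$, hence $L\le2\log n$. It also gives $C_2Lt^2/d^2\le1$, so $\Lambda=1$. The first claim is now Theorem \ref{main} for $M'$.

For the second claim, we first check that the spectrum is simple. By Theorem \ref{main} with zero shift, $\det A\ne0$ with probability at least $1-e^{-cd}$. So with at least that probability, the pattern $(\delta_{ij})$ contains a permutation matrix. Give the cycles of this permutation distinct positive weights. The resulting matrix $\Pi$ has distinct eigenvalues, and so does $M'+s\Pi$ for large $s$. For such a pattern, the discriminant of $M'+A$ is therefore a nonzero polynomial in the $\xi_{ij}$, and the spectrum is almost surely simple.

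When $\|A\|\le C_*\sqrt d$, all eigenvalues of $M'+A$ lie in $B=\{|z|<r\}$. Theorem \ref{pencil} with $N=-I$ gives
\[
\bE\Big[\one_\cG\sum_{\lambda\in B}\kappa(\lambda)^2\Big]\le C\frac np\,r^2\le C\frac{n^2}{\gamma^2}.
\]
A matrix with simple spectrum satisfies $\kappa_V^2\le n\sum_\lambda\kappa(\lambda)^2$ \cite[Lemma 3.1]{BKMS21}, and $\kappa_V$ is invariant under scaling. Markov's inequality completes the proof.
\end{proof}

For the least singular value bound in Corollary \ref{reg}, each of the two factors in $\gamma^{-2}\log n$ is needed on its own. If $d\le\frac12\log n$, then $A$ has a zero column with high probability. If $C\log n\le d\le n/2$, then Theorem \ref{sharp} with $t=\sqrt d/\gamma$ gives a matrix $M$ of norm $1$ such that
\[
\bP\Big[\s_n(M+E)\le\frac\gamma n\big(C\gamma\sqrt d\big)^{\nu_0}\Big]\ge0.01,
\]
so the bound fails when $d\ll\gamma^{-2}$. Our arguments leave open whether the product is needed:
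\begin{quote}
Does the least singular value bound of Corollary \ref{reg} hold as soon as $d\ge C(\gamma^{-2}+\log n)$?
\end{quote}

\end{document}
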